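# ON METRIC DIVERGENCES OF QUANTUM STATES

Claude

*Autonomous unpublished manuscript*

Vajda proved that the powers $\mathcal D_\alpha^{1/\max\{2,\alpha\}}$, $\alpha\in\mathbb R$, of a family of $\phi$-divergences of probability measures are metrics. We prove this theorem, for all real $\alpha$ and with the same powers, for the hockey-stick extension of $\mathcal D_\alpha$ to the states of any unital C\*-algebra, and more generally to states on any system of yes–no tests. The proof rests on a transfer theorem: a power of a $\phi$-divergence which is a metric on probability measures is a metric on all these state spaces. For a bounded $\phi$-divergence, any three states even have the same three divergences as some three probability measures.

We also treat a second extension, in which density matrices replace densities in the power mean formula for $\mathcal D_\alpha$. For $\alpha\ne0,1$ and matrices of order at least two, it has a metric power exactly when $\alpha>0$, and the admissible exponents are then the classical ones. The range $0<\alpha\le2$ was known. For $\alpha>2$ we obtain an inequality which is strictly sharper than the triangle inequality, also for probability measures.

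*Keywords:* metric divergences, quantum $\phi$-divergences, hockey-stick divergence, Jensen–Shannon divergence, Le Cam divergence, matrix power means

*AMS Subject Classification:* 94A17, 62B10, 81P45, 15A45

## 1. INTRODUCTION

A finite function $D$ of pairs of elements of a set $\mathbb S$ is a metric if, for all $\rho,\sigma,\tau\in\mathbb S$, it satisfies *reflexivity*

$$D(\rho,\sigma)\ge0\quad\text{with equality if and only if }\rho=\sigma,\tag{1}$$

*symmetry*

$$D(\rho,\sigma)=D(\sigma,\rho)\tag{2}$$

and the *triangle inequality*

$$D(\rho,\sigma)\le D(\rho,\tau)+D(\tau,\sigma).\tag{3}$$

Vajda [20] studied these conditions for powers $D=D_\phi^\pi$, $\pi>0$, of $\phi$-divergences of probability measures. We study them for objects which need not have densities on a common observation space, in particular for quantum states.

Let $\mathcal T$ be a set, whose elements are called *tests*, with a distinguished element $0$ and a map $T\mapsto T'$ of $\mathcal T$ into itself. A *state* is a function $\rho:\mathcal T\to[0,1]$ such that

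$$\rho(0)=0,\qquad\rho(T')=1-\rho(T)\quad\text{for all }T\in\mathcal T.\tag{4}$$

A *state space* $\mathbb S$ is any set of states on $\mathcal T$. For a linear combination $\xi$ of states and for $\gamma\ge0$ put

$$N(\xi)=\sup_{T\in\mathcal T}\xi(T),\qquad E_\gamma(\rho,\sigma)=N(\rho-\gamma\sigma).\tag{5}$$

The functional $N$ is nonnegative, positively homogeneous and subadditive. The quantity $E_\gamma$ is known as the hockey-stick divergence.

Throughout, $\phi$ is a nonnegative convex function on $(0,\infty)$ which vanishes and is strictly convex at $t=1$. We write $\phi(0)=\lim_{t\downarrow0}\phi(t)$ and $\phi^*(0)=\lim_{t\to\infty}\phi(t)/t$. The nonnegative measure $d\phi'$ is the second derivative of $\phi$. The *$\phi$-divergence of states* is

$$D_\phi(\rho,\sigma)=\int_{(0,\infty)}\big[E_\gamma(\rho,\sigma)-(1-\gamma)_+\big]\,d\phi'(\gamma).\tag{6}$$

For density matrices this is the divergence of Hirche and Tomamichel [11], which was motivated by an integral formula of Frenkel [5]. Its theory on operator algebras is developed in [2, 9]. We need the following properties.

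**(a)** *Reversal.* Replacing $T$ by $T'$ gives, for $a,b\ge0$,

$$N(a\rho-b\sigma)=a-b+N(b\sigma-a\rho).\tag{7}$$

In particular,

$$E_\gamma(\rho,\sigma)=1-\gamma+\gamma E_{1/\gamma}(\sigma,\rho)\quad\text{for }\gamma>0.\tag{8}$$

Hence the integrand in (6) is nonnegative, and $E_1(\rho,\sigma)=\sup_T|\rho(T)-\sigma(T)|$.

**(b)** *The classical case.* Let $\mathcal T$ be a $\sigma$-algebra with the operation of complement, and let $P,Q$ be probability measures with densities $f,g$ with respect to $\mu$. Then

$$E_\gamma(P,Q)=\int(f-\gamma g)_+\,d\mu,\qquad D_\phi(P,Q)=\int g\,\phi(f/g)\,d\mu,\tag{9}$$

with the usual conventions where $fg=0$; see [14] or [9, Corollary III.16]. We denote by $\mathbb P$ the space of Borel probability measures on $[0,1]$.

**(c)** *Range of values.* We have $E_\gamma\le1$, with equality for mutually singular probability measures. Therefore

$$0\le D_\phi(\rho,\sigma)\le\phi(0)+\phi^*(0).\tag{10}$$

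We call $D_\phi$ *bounded* if the right-hand side is finite.

**(d)** *Monotonicity.* The divergence (6) is a nondecreasing function of the family $(E_\gamma)_{\gamma>0}$. Thus it cannot increase when the set of tests is reduced, or when a positive trace-preserving map is applied to two density matrices.

**Example 1.** The states of a unital C\*-algebra form a state space, with $\mathcal T=\{T:0\le T\le1\}$ and $T'=1-T$. This covers the normal states of every von Neumann algebra. It also covers density matrices, for which $\rho(T)=\operatorname{Tr}\rho T$ and

$$E_\gamma(\rho,\sigma)=\operatorname{Tr}(\rho-\gamma\sigma)_+ .$$

One may also keep only a subfamily of tests which contains $0$ and is closed under complements, identifying the states which agree on it. Examples are the tests realizable by local measurements, or the half-lines in $\mathbb R$ together with $\emptyset$ and $\mathbb R$. In the last case $E_1$ is the Kolmogorov distance.

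This paper extends the main theorem of [20] to all such state spaces. The obstacle is that the classical proofs integrate a pointwise inequality between three densities, whereas three noncommuting states have no such densities. We overcome it by constructing three probability measures which reproduce two sides of a given triangle exactly and do not shorten the third.

## 2. METRIC DIVERGENCES OF STATES

We first recall what is known for probability measures. Kafka, Österreicher and Vincze [12] gave a sufficient condition for $D_\phi^\pi$ to be a metric. Österreicher [17], Österreicher and Vajda [18], and Vajda [20] applied it to successively larger parts of the family

$$\phi_\alpha(t)=\frac{\operatorname{sign}\alpha}{1-\alpha}\Big[(t^{1/\alpha}+1)^\alpha-2^{\alpha-1}(t+1)\Big],\qquad\alpha\ne0,1,\tag{11}$$

completed by

$$\phi_0(t)=\frac{|t-1|}2,\qquad\phi_1(t)=t\ln t+(t+1)\ln\frac2{t+1}.$$

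Put $\mathcal D_\alpha=D_{\phi_\alpha}$. The resulting theorem [20, Theorem 1] states that, for every $\alpha\in\mathbb R$, the power $\mathcal D_\alpha^{\pi(\alpha)}$ with

$$\pi(\alpha)=\frac1{\max\{2,\alpha\}}\tag{12}$$

is a metric on the probability measures of any measurable space. We use this theorem below. Hilbert space embeddings for parts of the family are given in [6, 7], and the optimality of $\pi(1)$ is proved in [16].

For states, (6) and (8) give $\mathcal D_0=E_1$ and, for $\alpha\neq0$,

$$\mathcal D_\alpha(\rho,\sigma)=\frac1{|\alpha|}\int_1^\infty(1+\gamma^{1/\alpha})^{\alpha-2}\,\gamma^{1/\alpha-2}\,\big[E_\gamma(\rho,\sigma)+E_\gamma(\sigma,\rho)\big]\,d\gamma.\tag{13}$$

On density matrices $\mathcal D_0$ is the trace distance, and $\mathcal D_1$ is twice the quantum Jensen–Shannon divergence. Virosztek [21] and Sra [19] proved that $\sqrt{\mathcal D_1}$ is a metric there, and Zhang [22] extended this to C\*-algebras with a faithful tracial state. Their proofs reduce the problem to the logarithmic determinant. We know of no earlier result on the metricity of (13) for noncommuting states when $\alpha\ne0,1$. Our main result covers every $\alpha$, and it needs no trace.

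**Theorem 1.** Let $\mathbb S$ be any state space.

**(i)** If $\pi>0$ and $D_\phi^\pi$ is a metric on $\mathbb P$, then $D_\phi^\pi$ is a metric on $\mathbb S$.

**(ii)** For every $\alpha\in\mathbb R$, the power $\mathcal D_\alpha^{\pi(\alpha)}$ is a metric on $\mathbb S$. If $\alpha\ne0$ and $\mathbb S$ is the space of density matrices of a given order $n\ge2$, then $\mathcal D_\alpha^\pi$ is a metric if and only if $0<\pi\le\pi(\alpha)$.

**(iii)** If $D_\phi$ is bounded, then for all $\rho,\tau,\sigma\in\mathbb S$ there exist $P,R,Q\in\mathbb P$, which may depend on $\phi$, such that

$$D_\phi(\rho,\tau)=D_\phi(P,R),\qquad D_\phi(\tau,\sigma)=D_\phi(R,Q),\qquad D_\phi(\rho,\sigma)=D_\phi(P,Q).\tag{14}$$

Part (i) turns every metric obtained from the criterion of [12] into a metric on quantum states with the monotonicity (d). By part (iii), any relation between the three sides of a triangle which holds for a bounded divergence on $\mathbb P$ also holds for states, with the same constants.

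**Example 2.** Let $S(\rho\|\omega)$ be the Araki relative entropy of normal states of a von Neumann algebra; for density matrices it is $\operatorname{Tr}\rho(\ln\rho-\ln\omega)$. Suppose that the support of $\rho$ is dominated by that of $\omega$. Frenkel's formula states that $S(\rho\|\omega)=D_\phi(\rho,\omega)$ for $\phi(t)=t\ln t-t+1$. See [5, 11] for matrices, and [13, Theorem 6.5] or [2] for general von Neumann algebras. By the Corollary to Theorem A.1, the classical expression of $\mathcal D_1$ through information divergences therefore carries over:

$$\mathcal D_1(\rho,\sigma)=S\Big(\rho\,\Big\|\,\frac{\rho+\sigma}2\Big)+S\Big(\sigma\,\Big\|\,\frac{\rho+\sigma}2\Big).\tag{15}$$

So the square root of the Jensen–Shannon divergence is a metric on the normal states of every von Neumann algebra, including those of type III.

**Example 3.** The value $\alpha=-1$ gives the Le Cam divergence

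$$\mathcal D_{-1}(P,Q)=\frac18\int\frac{(f-g)^2}{f+g}\,d\mu .$$

For density matrices $\rho,\sigma$, take $P,Q$ from the same Corollary. Then $S(\rho_s\|\rho_{1/2})$ equals the information divergence of $P_s$ from $P_{1/2}$ for $0\le s\le1$. Comparing second derivatives at $s=1/2$ gives (cf. [11])

$$\mathcal D_{-1}(\rho,\sigma)=\frac18\sum_{i,j}|(\rho-\sigma)_{ij}|^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}.\tag{16}$$

Here the $\lambda_i$ are the positive eigenvalues of $\rho+\sigma$, and the matrix entries refer to corresponding orthonormal eigenvectors. The quotient is $1/\lambda_i$ when $\lambda_i=\lambda_j$. By Theorem 1, the square root of (16) is a metric.

## 3. SUPPLEMENT AND PROOF OF THEOREM 1

The family (11) has a second natural extension to density matrices, obtained by substituting them directly for the densities:

$$\Delta_\alpha(\rho,\sigma)=\frac{\operatorname{sign}\alpha}{1-\alpha}\Big[\operatorname{Tr}\big(\rho^{1/\alpha}+\sigma^{1/\alpha}\big)^\alpha-2^\alpha\Big],\qquad\alpha\ne0,1.\tag{17}$$

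For $\alpha<0$ the matrices are assumed to be invertible. On commuting pairs $\Delta_\alpha=\mathcal D_\alpha$. Related gaps between matrix power means are studied as divergences in [3].

Put $X=\rho^{1/\alpha}$, $Y=\sigma^{1/\alpha}$ and $h(x)=(\operatorname{sign}\alpha)\,x^\alpha/(\alpha-1)$. Then

$$\Delta_\alpha(\rho,\sigma)=2^\alpha\operatorname{Tr}\Big[\frac{h(X)+h(Y)}2-h\Big(\frac{X+Y}2\Big)\Big].\tag{18}$$

Since $h$ is strictly convex, so is $X\mapsto\operatorname{Tr}h(X)$. Hence $\Delta_\alpha$ satisfies (1) and (2).

For $0<\alpha\le2$, Sra [19] proved that the square root of the right-hand side of (18) is a metric in $X,Y$. Zhang [22, Corollary 1.10] proved this on the positive semidefinite matrices for every non-affine operator convex $h$ on $[0,\infty)$. For $\alpha>2$ the function $h$ is not operator convex, and the square root is not a metric. The following supplement settles all remaining values of $\alpha$.

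For $\alpha>2$ and $u\ge1$ let

$$\Psi(u)=\frac{(\alpha-1)\,u}{2^{\alpha-1}-1}\int_0^1\big(2s+(1-s)u\big)^{\alpha-2}\,ds=\frac{u\,(2^{\alpha-1}-u^{\alpha-1})}{(2-u)(2^{\alpha-1}-1)},\tag{19}$$

where the last expression applies for $u\neq2$.

**Theorem 2.**

**(i)** Let $\alpha>2$, and let $D$ be either $\Delta_\alpha$ on the density matrices of any order, or $\mathcal D_\alpha$ on any state space. For all $u,v>1$ with $1/u+1/v=1$,

$$D(\rho,\sigma)\le\Psi(u)\,D(\rho,\tau)+\Psi(v)\,D(\tau,\sigma).\tag{20}$$

Moreover $\Psi(u)<u^{\alpha-1}$ for $u>1$. Consequently $D^{1/\alpha}$ satisfies (3), with strict inequality whenever $\tau\notin\{\rho,\sigma\}$.

**(ii)** Let $n\ge2$, $\alpha\ne0,1$ and $\pi>0$. The power $\Delta_\alpha^\pi$ is a metric on the density matrices of order $n$ (the invertible ones if $\alpha<0$) if and only if $\alpha>0$ and $\pi\le\pi(\alpha)$.

*Proof of Theorem 1.* **(i)** Given $\rho,\sigma$, take $P,Q$ from the Corollary to Theorem A.1. Then

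$$D_\phi(\rho,\sigma)=D_\phi(P,Q),\qquad D_\phi(\sigma,\rho)=D_\phi(Q,P),\qquad E_1(\rho,\sigma)=E_1(P,Q).$$

The first two equalities give finiteness and symmetry. By (a), the third shows that $\rho=\sigma$ if and only if $P=Q$, which gives reflexivity.

Given $\rho,\tau,\sigma$, take instead $P,R,Q$ from Theorem A.2. Then

$$D_\phi(\rho,\sigma)^\pi\le D_\phi(P,Q)^\pi\le D_\phi(P,R)^\pi+D_\phi(R,Q)^\pi=D_\phi(\rho,\tau)^\pi+D_\phi(\tau,\sigma)^\pi.$$

**(ii)** The first assertion follows from (i) and [20, Theorem 1]. Smaller positive powers of a metric are again metrics. Larger powers already fail for Bernoulli distributions, which are represented by diagonal density matrices. The argument is of a familiar kind (cf. [12, 16]), and we include it for completeness.

Let $\alpha\ne0$ and $B_s=(\frac12+s,\frac12-s)$. As $s,t\to0$,

$$\mathcal D_\alpha(B_s,B_t)\sim2\phi_\alpha''(1)(s-t)^2,\qquad\text{where }\phi_\alpha''(1)>0.$$

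The triangle inequality for $B_{-s},B_0,B_s$ therefore requires $4^\pi\le2$, that is, $\pi\le1/2$.

For $\alpha>2$ take $P=(0,1)$, $R=(\varepsilon,1-\varepsilon)$ and $Q=(1,0)$. By (11), as $\varepsilon\downarrow0$,

$$\mathcal D_\alpha(P,Q)-\mathcal D_\alpha(R,Q)=\frac{(1+\varepsilon^{1/\alpha})^\alpha-1-\varepsilon}{\alpha-1}\sim\frac{\alpha\,\varepsilon^{1/\alpha}}{\alpha-1},\qquad\mathcal D_\alpha(P,R)=O(\varepsilon).$$

The value $\mathcal D_\alpha(P,Q)$ is a positive constant. Hence the triangle inequality requires $\varepsilon^{1/\alpha}=O(\varepsilon^\pi)$, that is, $\pi\le1/\alpha$.

**(iii)** Let $\mathcal R\subset\mathbb R^3$ be the set of vectors

$$\big(D_\phi(P,R),\,D_\phi(R,Q),\,D_\phi(P,Q)\big),\qquad P,R,Q\in\mathbb P.$$

It contains $0$. It is also convex: move two triples affinely onto two disjoint subintervals of $[0,1]$, and mix them with common weights. By (9), the divergences are then mixed with the same weights.

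Let $d=(d_1,d_2,d_3)$ be the vector of the left-hand sides of (14), and let $e_1,e_2,e_3$ be the unit vectors. Apply Theorem A.2 three times, with each of the three states in turn as the middle one. This gives numbers $t_i\ge0$, finite by (10), such that

$$d+t_ie_i\in\mathcal R,\qquad i=1,2,3.$$

If some $t_i$ is zero, we are done. Otherwise put $\kappa=(1+\sum_id_i/t_i)^{-1}$. Then

$$d=\kappa\cdot0+\sum_{i=1}^3\frac{\kappa d_i}{t_i}\,(d+t_ie_i)$$

is a convex combination of points of $\mathcal R$. $\square$

*Proof of Theorem 2.* **(i)** For Hermitian matrices $A$ put $F(A)=\operatorname{Tr}(A_+)^\alpha$. This function is convex, being the trace of a convex function of $A$. For positive semidefinite $X,Y$ and $u\ge1$, $u\ne2$, define

$$X_u=\Big(1-\frac u2\Big)X+\frac u2\,Y,\qquad K_u(X,Y)=\frac{F(X)}2+\frac{u\,F(Y)}{2(2-u)}-\frac{F(X_u)}{2-u}.\tag{21}$$

The matrix $X_u$ need not be positive semidefinite when $u>2$. Write

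$$J(X,Y)=K_1(X,Y)=\frac{F(X)+F(Y)}2-F\Big(\frac{X+Y}2\Big).$$

We claim that all positive semidefinite $X,Y,Z$ satisfy

$$J(X,Z)\le\Psi(u)\,J(X,Y)+\Psi(v)\,J(Y,Z).\tag{22}$$

By symmetry and the continuity of $\Psi$ we may assume $1<u<2<v$. Put $Z_v=(1-v/2)Z+(v/2)Y$. Since $(u-1)v=u$, we have

$$X_u=(2-u)\,\frac{X+Z}2+(u-1)\,Z_v,$$

and this is a convex combination. The convexity of $F$ and the identity $2-v=(u-2)/(u-1)$ give

$$F\Big(\frac{X+Z}2\Big)\ge\frac{F(X_u)}{2-u}+\frac{F(Z_v)}{2-v}.$$

Further, $u/(2-u)+v/(2-v)=0$, so the terms with $F(Y)$ cancel in the sum $K_u(X,Y)+K_v(Z,Y)$. Therefore

$$J(X,Z)\le K_u(X,Y)+K_v(Z,Y).$$

Each term on the right involves only two matrices, and Theorem A.4 bounds it. This proves (22).

By (18), inequality (22) for $X=\rho^{1/\alpha}$, $Y=\tau^{1/\alpha}$, $Z=\sigma^{1/\alpha}$ is (20) for $\Delta_\alpha$. For nonnegative numbers $f,g$ we have

$$g\,\phi_\alpha(f/g)=\frac{2^\alpha}{\alpha-1}\,J(f^{1/\alpha},g^{1/\alpha}).$$

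Integrating the scalar case of (22) thus gives (20) for $\mathcal D_\alpha$ on $\mathbb P$. Theorem A.2 transfers it to every state space.

If $u>1$ and $0<s\le1$, then $2s+(1-s)u<u(1+s)$. So (19) yields

$$\Psi(u)<\frac{(\alpha-1)\,u^{\alpha-1}}{2^{\alpha-1}-1}\int_0^1(1+s)^{\alpha-2}\,ds=u^{\alpha-1}.$$

Finally let $a=D(\rho,\tau)^{1/\alpha}$ and $b=D(\tau,\sigma)^{1/\alpha}$. If $ab=0$, then (3) is trivial. Otherwise choose $u=(a+b)/a$ and $v=(a+b)/b$ in (20), which gives

$$D(\rho,\sigma)<u^{\alpha-1}a^\alpha+v^{\alpha-1}b^\alpha=(a+b)^\alpha.$$

**(ii)** Let $\alpha>0$. The condition $\pi\le\pi(\alpha)$ is sufficient by (i) when $\alpha>2$, and by the results of [19, 22] quoted above when $\alpha\le2$. It is necessary by the Bernoulli examples in the proof of Theorem 1.

Let $\alpha<0$, put $\beta=-1/\alpha$, and first let $n=2$. For an integer $k\ge2$ put $\varepsilon=e^{-k}$, and let $U$ be the rotation by the acute angle $\theta$ with $\sin\theta=k^{-\beta}$. Consider

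$$\rho=\operatorname{diag}(1-\varepsilon,\varepsilon),\qquad\sigma=U\rho\,U^*,\qquad\tau=\operatorname{diag}(1-1/k,\,1/k).$$

The sum of the projections onto $e_2$ and $Ue_2$ has the eigenvalues $1\pm\cos\theta$. Therefore

$$\rho^{-\beta}+\sigma^{-\beta}\ge\varepsilon^{-\beta}(1-\cos\theta)\,I\ge\tfrac12\,e^{\beta k}k^{-2\beta}\,I.$$

It follows that $\Delta_\alpha(\rho,\sigma)\to2^\alpha/(1-\alpha)>0$ as $k\to\infty$.

On the other hand, $\operatorname{Tr}A^\alpha\ge\langle x,Ax\rangle^\alpha$ for every positive definite $A$ and every unit vector $x$. For $x=Ue_1$,

$$\langle x,(\sigma^{-\beta}+\tau^{-\beta})x\rangle=(1-\varepsilon)^{-\beta}+(1-1/k)^{-\beta}\cos^2\theta+k^{\beta}\sin^2\theta\longrightarrow2.$$

Since $\Delta_\alpha\ge0$, this shows that $\Delta_\alpha(\tau,\sigma)\to0$. The choice $x=e_1$ shows in the same way that $\Delta_\alpha(\rho,\tau)\to0$. Thus no positive power of $\Delta_\alpha$ satisfies (3).

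For $n>2$ apply the map $\omega\mapsto\frac12\omega\oplus\frac1{2(n-2)}I_{n-2}$ to the three matrices. It divides all values of $\Delta_\alpha$ by two. $\square$

**Remark 1.** The triangle inequality for $D^{1/\alpha}$ gives

$$D(\rho,\sigma)\le2^{\alpha-1}\big[D(\rho,\tau)+D(\tau,\sigma)\big].$$

For $\alpha>2$, inequality (20) replaces the exponential constant by

$$\Psi(2)=\frac{\alpha-1}{1-2^{1-\alpha}},$$

which grows linearly. So although the exponent $1/\alpha$ cannot be increased, the inequality of [20] can be sharpened even for probability measures. We do not claim that the constants in (20) are optimal.

## APPENDIX

This appendix contains the auxiliary results used above.

The first is the representation of a dichotomy by its Lorenz curve. It is classical for probability measures; for quantum states see [1, 15]. We give the short proof in the generality needed here.

**Theorem A.1.** For any states $\rho,\tau$ there exist $p\in[0,1]$ and a nonincreasing function $f:(0,1)\to[0,\infty)$ such that $p+\int_0^1f(w)\,dw=1$ and

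$$E_\gamma(\rho,\tau)=p+\int_0^1(f(w)-\gamma)_+\,dw\quad\text{for all }\gamma\ge0.\tag{23}$$

*Proof.* The function $e(\gamma)=E_\gamma(\rho,\tau)$ is a supremum of affine functions with slopes in $[-1,0]$. It is therefore convex, nonincreasing and 1-Lipschitz. Also $e\ge0$ and $e(0)=1$.

Put $p=\lim_{\gamma\to\infty}e(\gamma)$, and let $G$ be the negative of the right derivative of $e$. Then $G$ is nonincreasing and right-continuous, takes values in $[0,1]$, and tends to $0$ at infinity. The function

$$f(w)=\inf\{\gamma\ge0:G(\gamma)\le w\}$$

is finite and nonincreasing, and $f(w)>\gamma$ if and only if $w<G(\gamma)$. Hence

$$\int_0^1(f-\gamma)_+\,dw=\int_\gamma^\infty G(s)\,ds=e(\gamma)-p.$$

The case $\gamma=0$ gives the normalization. $\square$

**Corollary.** For any states $\rho,\sigma$ there exist $P,Q\in\mathbb P$ such that the mixtures $\rho_s=(1-s)\rho+s\sigma$ and $P_s=(1-s)P+sQ$ satisfy

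$$E_\gamma(\rho_s,\rho_t)=E_\gamma(P_s,P_t),\qquad D_\phi(\rho_s,\rho_t)=D_\phi(P_s,P_t)$$

for all $s,t\in[0,1]$, all $\gamma\ge0$ and all $\phi$.

*Proof.* Apply Theorem A.1 to $\rho,\sigma$. Let $Q$ be the Lebesgue measure and $P=f\,dw+p\,\delta_0$. Then

$$N(a\rho+b\sigma)=N(aP+bQ)\quad\text{for all real }a,b.$$

Indeed, both sides equal $a+b$ if $a,b\ge0$, and both vanish if $a,b\le0$. If $a,b$ have opposite signs, the equality follows from (23) and (7). Now use (5) and (6). $\square$

The next theorem is the key step. Its proof uses the known inequality

$$E_{\gamma\gamma'}(\rho,\sigma)\le E_\gamma(\rho,\tau)+\gamma E_{\gamma'}(\tau,\sigma),$$

see [10], which corresponds to the composition of trade-off functions in group privacy [4]. The point is that, after optimization of the intermediate parameter, all these bounds are attained simultaneously by one classical triple. Rearrangement relative to a fixed matrix, as used for the logarithmic determinant (see [22]), is a related idea.

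**Theorem A.2.** For any states $\rho,\tau,\sigma$ there exist $P,R,Q\in\mathbb P$ such that, for every $\phi$,

$$D_\phi(\rho,\tau)=D_\phi(P,R),\qquad D_\phi(\sigma,\tau)=D_\phi(Q,R),\qquad D_\phi(\rho,\sigma)\le D_\phi(P,Q).$$

The same three relations hold with the two arguments of each divergence interchanged.

*Proof.* Take $p$ and the nonincreasing function $f$ from Theorem A.1 for the pair $\rho,\tau$. Apply the same theorem to $\sigma,\tau$ and reflect the interval. This gives $q\in[0,1]$ and a *nondecreasing* function $g\ge0$ with

$$E_\gamma(\sigma,\tau)=q+\int_0^1(g-\gamma)_+\,dw .$$

Define

$$P=f\,dw+p\,\delta_0,\qquad R=dw,\qquad Q=g\,dw+q\,\delta_1.$$

Then, for all $\gamma\ge0$,

$$E_\gamma(\rho,\tau)=E_\gamma(P,R),\qquad E_\gamma(\sigma,\tau)=E_\gamma(Q,R).\tag{24}$$

Fix $\gamma>0$. For all $w,w'\in(0,1)$,

$$\min\{f(w),\gamma g(w)\}\le\max\{f(w'),\gamma g(w')\}.$$

This follows from the monotonicity of $g$ if $w\le w'$, and from that of $f$ if $w\ge w'$. Hence the number

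$$c=\sup_w\min\{f(w),\gamma g(w)\}$$

is finite and nonnegative, and it lies between $f(w)$ and $\gamma g(w)$ for every $w$. Consequently

$$(f-c)_++(c-\gamma g)_+=(f-\gamma g)_+\quad\text{on }(0,1).\tag{25}$$

By (7) and (24),

$$N(c\tau-\gamma\sigma)=c-\gamma+\gamma E_{c/\gamma}(\sigma,\tau)=N(cR-\gamma Q)=\int_0^1(c-\gamma g)_+\,dw.$$

The subadditivity of $N$, together with (23) and (25), now gives

$$E_\gamma(\rho,\sigma)\le N(\rho-c\tau)+N(c\tau-\gamma\sigma)=p+\int_0^1(f-\gamma g)_+\,dw=E_\gamma(P,Q).\tag{26}$$

By (8), the relations (24) and (26) remain true for $\gamma>0$ when the arguments are interchanged. Integration in (6) completes the proof. $\square$

**Theorem A.3** (Heinävaara). Let $\alpha>0$, and let $X,Y$ be positive semidefinite matrices of the same order. There is a nonnegative measure $m$ on $[0,\infty)^2$ such that

$$\operatorname{Tr}(aX+bY)_+^\alpha=\int(ax+by)_+^\alpha\,dm(x,y)\quad\text{for all }a,b\in\mathbb R.$$

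*Proof.* This is [8, Theorem 1.4], in the numbering of the arXiv version, applied to the function $t_+^\alpha$. The measure $m$ is $\alpha(\alpha+1)$ times the tracial joint spectral measure of $X,Y$. The choices $(a,b)=(-1,0)$ and $(0,-1)$ show that it is concentrated on $[0,\infty)^2$. $\square$

**Theorem A.4.** Let $\alpha>2$, $u>1$, $u\ne2$, and let $X,Y$ be positive semidefinite. In the notation of (19) and (21),

$$K_u(X,Y)\le\Psi(u)\,J(X,Y).$$

*Proof.* Both sides are linear combinations of finitely many values $F(aX+bY)$. By Theorem A.3 it therefore suffices to treat numbers $x,y\ge0$ in place of $X,Y$.

The function $k(s)=((1-s)x+sy)_+^\alpha$ is twice continuously differentiable, and

$$K_u(x,y)=\frac{k(0)}2+\frac{u\,k(1)}{2(2-u)}-\frac{k(u/2)}{2-u}.$$

The functional of $k$ on the right vanishes on affine functions. So Taylor's formula gives

$$K_u(x,y)=\int_0^\infty G_u(s)\,k''(s)\,ds,\qquad G_u(s)=\frac{u(1-s)_+-(u-2s)_+}{2(2-u)}.$$

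This also holds for $u=1$, where $K_1=J$. The kernel $G_u$ equals $s/2$ up to $s=\min\{1,u/2\}$. It then decreases linearly to zero at $s=\max\{1,u/2\}$, and it vanishes afterwards.

On $(0,1)$ the ratio $G_u/G_1$ takes successively the following values:

- $1$ on $(0,1/2]$;
- $s/(1-s)$ on $[1/2,\min\{1,u/2\})$;
- $u/(2-u)$ on $[u/2,1)$, if $u<2$.

So this ratio is nondecreasing. On $[1,\infty)$ we have $G_u\ge0=G_1$. Since $\Psi(u)\ge1$ by (19), there is $s_0\in[1/2,1]$ such that the function

$$H=G_u-\Psi(u)\,G_1$$

is nonpositive on $(0,s_0)$ and nonnegative on $(s_0,\infty)$.

Direct substitution shows that $K_u(0,1)=\Psi(u)J(0,1)$, which means that

$$\int_0^\infty H(s)\,s^{\alpha-2}\,ds=0.$$

Moreover, because $x\ge0$, the function

$$\ell(s)=\frac{k''(s)}{s^{\alpha-2}}=\alpha(\alpha-1)(y-x)^2\Big(\frac xs+y-x\Big)_+^{\alpha-2}$$

is nonincreasing on $(0,\infty)$. Therefore

$$K_u(x,y)-\Psi(u)J(x,y)=\int_0^\infty H(s)\,s^{\alpha-2}\big[\ell(s)-\ell(s_0)\big]\,ds\le0.\qquad\square$$
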